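# SPARSE PARITIES, JUNTAS AND DNFS: EXTENDING MEMORY–SAMPLE LOWER BOUNDS TO QUANTUM LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classical algorithms that learn sparse parities, juntas, decision trees or DNF formulas from a stream of examples need either superlinear memory or superpolynomially many samples. For learners with quantum memory, a matching result was recently obtained for the class of all parities. For juntas on $\log n$ of $n$ variables, however, the known bounds give only polylogarithmically many qubits. We close this exponential gap. Under uniform examples, the classical memory–sample lower bound for every small-bias class of parities holds for fully quantum memory, up to constants. In particular, learning $w$-sparse parities needs $\Omega(nw)$ qubits or $2^{\Omega(w)}$ samples. Learning $(\log n)$-juntas, or decision trees or DNFs of size $n$, from polynomially many samples needs $\Omega(n\log n)$ qubits. The bounds hold for weak improper prediction. They grow with label noise, which yields superquadratic quantum memory bounds for noisy parity. The proof compares the learner with a classical process that stores few equations, and uses a resolvent expansion to show that this process can almost always discard one.

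## 1 INTRODUCTION

Limited memory can make an easy learning problem require exponentially many examples. Raz (2016) proved that learning a parity on $n$ bits needs $\Omega(n^2)$ bits of memory or $2^{\Omega(n)}$ samples, as conjectured by Steinhardt et al. (2016). Kol et al. (2017) carried this phenomenon to sparse parities, and through them to juntas, decision trees and DNF formulas. For these classes the memory of any sample-efficient learner must exceed the length of an example by an unbounded factor. Garg et al. (2018) sharpened these bounds within a general framework based on extractors.

Such results do not transfer automatically to quantum memory. A few qubits can replace exponentially more bits in one-way communication (Gavinsky et al., 2007) and in processing random classical data (Zhao et al., 2026). Liu et al. (2023) showed that the extractor bounds survive the addition of a small quantum register, and asked whether their limit on its size is tight. A recent preprint answers this for the class of all parities with a bound of $\Omega(n^2)$ qubits (arXiv:2612.45339). To our knowledge, the question has remained open for the sparse classes of Kol et al. (2017). There, the known bounds allow a learner with polylogarithmically many qubits and polynomially many samples.

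Sparse classes present a difficulty of their own. A superposition over all $w$-sparse secrets occupies only $O(w\log n)$ qubits. An $n$-bit example can be written into its phases, as in quantum fingerprinting (Buhrman et al., 2001). A bound of order $nw$ must show that a useful equation still costs order $n$ qubits, although both the secret and a fingerprint of the example are far shorter.

We prove this for every small-bias class of parities. Suppose that all but a $2^{-k}$ fraction of linear tests have bias at most $2^{-r}$ on the secret, where $r\le k$. We show that any learner then needs $\Omega(kr)$ qubits or $2^{\Omega(r)}$ samples, which is the classical bound. The argument assigns to each set of stored equations the top eigenvalue of a matrix. If no equation can be removed without lowering this eigenvalue, the equations generate a sequence of nonzero subspaces of the memory. At least half of the steps in this sequence shrink the expected dimension by a factor $2^{\Omega(k)}$, so the event is very unlikely when the memory is small.

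## 2 BACKGROUND

### 2.1 Quantum Streaming Learners

A secret $x\in\mathbb F_2^n$ is drawn from a prior $\mu$. The learner receives $T$ independent samples $(a_t,b_t)$. Each $a_t$ is uniform in $\mathbb F_2^n$, and $b_t=a_t\cdot x$ with probability $(1+\gamma)/2$. The noiseless case is $\gamma=1$.

A learner with $m$ qubits holds a density matrix on $\mathbb C^d$, where $d\le 2^m$. It starts from a fixed $\rho_0$ and updates

$$\rho_t=\Phi_{t,a_t,b_t}[\rho_{t-1}], \tag{1}$$

where each $\Phi_{t,a,b}$ is an arbitrary quantum channel. Time and workspace within an update are unrestricted. Classical bits count as qubits, so the model includes hybrid memory.

After the stream, the learner receives a fresh uniform $a$ and measures its memory to predict $a\cdot x$. The measurement is described by a Hermitian matrix $O_a$ with $\|O_a\|\le1$. The advantage is

$$\mathrm{Adv}=2\Pr[\text{the prediction equals }a\cdot x]-1=\mathbb E\big[(-1)^{a\cdot x}\operatorname{Tr}(O_a\rho_T)\big]. \tag{2}$$

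A learner that outputs a hypothesis of any form is a special case. Throughout, $\|\cdot\|$ is the operator norm or the Euclidean norm, $|u|$ is Hamming weight, and logarithms are in base two.

### 2.2 Lower Bounds with Classical Memory

The bias of a test $z\in\mathbb F_2^n$ is $\operatorname{bias}(z)=\mathbb E_{x\sim\mu}(-1)^{z\cdot x}$. We call $\mu$ *$(k,r)$-balanced* if

$$\Pr_z\big[|\operatorname{bias}(z)|>2^{-r}\big]\le 2^{-k} \tag{3}$$

for uniform $z$. This is the small-bias condition of Kol et al. (2017) in logarithmic parameters. For $r\le k$, a classical learner for such a class needs $\Omega(kr)$ bits or $2^{\Omega(r)}$ samples (Garg et al., 2018). With noise, the memory bound becomes $\Omega(kr/\gamma)$ (Garg et al., 2021).

The uniform prior has $k=r=n$. For $w$-sparse secrets one can take $k=\Omega(n)$ and $r=w$, so the two parameters may be exponentially far apart.

### 2.3 Lower Bounds with Quantum Memory

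In these parameters, Liu et al. (2023) show that a learner needs $\Omega(kr)$ classical bits, $\Omega(r)$ qubits, or $2^{\Omega(r)}$ samples. For $w$-sparse parities, the quantum term is at most of order $w\log n$. The quadratic bound for all parities (arXiv:2612.45339), applied to $w$ fixed coordinates, gives $\Omega(w^2)$ qubits. Both are polylogarithmic at $w=\log n$.

## 3 METHOD

### 3.1 The Value of Stored Equations

Fix a learner and a $(k,r)$-balanced prior with $r\le k$. Fix an integer $p$ with $2\le p\le r/200$, and suppose $T\le2^p$. We treat two regimes together, each with a capacity $s$ and a weight $\beta$:

$$\text{noiseless: }\ \gamma=1,\ \ s=p,\ \ \beta=1;\qquad\quad \text{noisy: }\ 0<\gamma\le\tfrac12,\ \ s=\Big\lfloor\frac{p}{3\gamma}\Big\rfloor,\ \ \beta=2. \tag{4}$$

We first run the learner backwards. Writing $\Phi^*$ for the adjoint of a channel, define

$$Q_T(x)=\mathbb E_a\big[(-1)^{a\cdot x}O_a\big],\qquad Q_{t-1}(x)=\mathbb E_{a,b}\Big[\big(1+\gamma(-1)^{b+a\cdot x}\big)\,\Phi^*_{t,a,b}[Q_t(x)]\Big], \tag{5}$$

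where $a$ and $b$ are uniform and independent. Then $\operatorname{Tr}(Q_t(x)\rho)$ is the advantage of the remaining computation from state $\rho$ when the secret is $x$. In particular, $Q_t(x)$ is Hermitian with norm at most one. Its Fourier coefficients under the prior are

$$\widehat Q_t(z)=\mathbb E_{x\sim\mu}\big[(-1)^{z\cdot x}Q_t(x)\big].$$

These matrices do not depend on the realized samples.

A vector $u\in\mathbb F_2^t$ specifies a sum of the first $t$ equations, with left side $a(u)=\sum_j u_ja_j$ and right side $b(u)=\sum_j u_jb_j$. We regard $\mathbb F_2^t$ as the span of the first $t$ standard basis vectors $e_1,\dots,e_t$ of $\mathbb F_2^T$.

**Definition 1 (Value).** *For a subspace $V\subseteq\mathbb F_2^t$, let*

$$H_t(V)=\sum_{u\in V}\gamma^{|u|}(-1)^{b(u)}\,\widehat Q_t(a(u)),\qquad \operatorname{val}_t(V)=\lambda_{\max}(H_t(V)). \tag{6}$$

The value weights each secret by the likelihood of the equations in $V$, and then takes the best memory state from which to continue.

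**Definition 2 (Critical subspace).** *Let $\eta=2^{-2p}$. A subspace $U\subseteq\mathbb F_2^t$ is critical at time $t$ if $\dim U=s$ and $\operatorname{val}_t(W)<\operatorname{val}_t(U)-\eta$ for every proper subspace $W$ of $U$.*

### 3.2 The Retention Process

We compare the learner with a classical process driven by a *reference stream*, in which all $a_t$ and $b_t$ are uniform and independent. The process starts from $V_0=\{0\}$. At time $t$ it adds the new equation,

$$U_t=V_{t-1}\oplus\langle e_t\rangle. \tag{7}$$

If $\dim U_t<s$, it sets $V_t=U_t$. Otherwise $V_t$ is a proper subspace of $U_t$ that maximizes $\operatorname{val}_t$, with ties broken in a fixed order. Thus $\dim V_t<s$, and $V_t$ is determined by the first $t$ samples.

Discarding costs at most $\eta$ in value unless $U_t$ is critical. These costs add over time.

**Proposition 1 (Comparison).** *With probabilities taken over the reference stream,*

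$$\mathrm{Adv}\le 2^{-p}+T\eta+2^{p+1}\sum_{t=1}^T\Pr[U_t\text{ is critical at time }t].$$

### 3.3 Rank Decay and the Lower Bound

It remains to show that critical subspaces are rare. The proofs of all statements are in Appendix A.

A matrix-valued Fourier coefficient can have large norm at every frequency. The next lemma shows that, on average, it is large on only a tiny fraction of the available dimensions. The threshold for "large" depends on $r$, while the fraction depends on $k$.

**Lemma 1 (Rank decay).** *Let $E$ be a finite-dimensional Hilbert space, and let $F(x)\colon\mathbb C^d\to E$ be linear maps of norm at most one. For uniform $z$, the expected number of singular values of $\widehat F(z)=\mathbb E_{x\sim\mu}[(-1)^{z\cdot x}F(x)]$ that exceed $2^{-r/4}$ is at most $2^{1-k/2}\dim E$.*

We apply the lemma once for each dimension of a critical subspace, while tracking the overlap of its top eigenvector with a subspace of the memory. A step through large singular values may lose overlap, but it reduces the dimension. A step through small singular values gains overlap. Since the overlap never exceeds one, at least half of the steps reduce the dimension.

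To state the result, define the *profile* of an ordered basis $u_1,\dots,u_s$ as the function $\nu(y)=\gamma^{|y_1u_1+\dots+y_su_s|}$ on $\mathbb F_2^s$. Without noise, every profile is identically one.

**Proposition 2 (Structure of critical subspaces).** *For each time $t$ and profile $\nu$, there is a set $\mathcal B_{t,\nu}\subseteq(\mathbb F_2^n)^s$, independent of the stream, of density at most $2^{m+12ps-ks/4}$. These sets have the following property. For every stream, each subspace critical at time $t$ has an ordered basis $u_1,\dots,u_s$, with some profile $\nu$, such that*

$$(a(u_1),\dots,a(u_s))\in\mathcal B_{t,\nu}\qquad\text{and}\qquad \beta^{|u_1|+\dots+|u_s|}\le2^{4ps}.$$

The retention process chooses its equations adaptively, but it has too few choices to reach these sets.

**Proposition 3 (Rarity).** *Suppose $m\le ks/8$. In the noisy regime, suppose also that $p\log(T+1)\le k/200$. Then $\Pr[U_t\text{ is critical at time }t]\le2^{-5p}$ for every $t$.*

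Propositions 1 and 3 give the main result.

**Theorem 1 (Memory–sample tradeoff).** *Let $\mu$ be $(k,r)$-balanced with $r\le k$, and let $p$ be an integer with $2\le p\le r/200$. A learner with $m$ qubits and $T\le2^p$ samples has $\mathrm{Adv}\le3\cdot2^{-p}$ in each of the following cases:*

1. *$\gamma=1$ and $m\le kp/8$;*
2. *$0<\gamma\le1/2$, $\ m\le kp/(48\gamma)$, and $p\log(T+1)\le k/200$.*

The first bound also holds for every $\gamma<1$, since a learner can add label noise itself.

## 4 APPLICATIONS

Table 1 summarizes the consequences of Theorem 1. The parameter calculations are in Appendix A.5.

| Class | Sample budget | Classical counterpart (bits) | Earlier bound (qubits) | This paper (qubits) |
|---|---|---|---|---|
| All parities | $2^{cn}$ | $\Omega(n^2)$ | $\Omega(n^2)$ | $\Omega(n^2)$ |
| $w$-sparse parities, $w$-juntas | $2^{cw}$ | $\Omega(nw)$ | $\operatorname{poly}(w,\log n)$ | $\Omega(nw)$ |
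| Size-$n$ decision trees and DNFs | $\operatorname{poly}(n)$ | $\Omega(n\log n)$ | $\operatorname{polylog}(n)$ | $\Omega(n\log n)$ |
| Noisy $w$-sparse parities, $w\le\sqrt n$ | $2^{cw}$ | $\Omega(nw/\gamma)$ | $\operatorname{poly}(w,\log n)$ | $\Omega(nw/\gamma)$ |
| Noisy parities | $\operatorname{poly}(n)$ | $\Omega(n^2/\gamma)$ | $\Omega(n^2)$ | $\Omega(n^2/(\gamma\log n))$ |

Table 1: **Memory lower bounds under uniform examples.** Here $c>0$ is a small constant. Classical entries follow from Raz (2016) and Garg et al. (2018; 2021). Earlier quantum entries are those of Section 2.3. The first row recovers a known result.

**Sparse parities.** A parity is $w$-sparse if it involves at most $w$ variables. A parameter $\Delta$ traces out the tradeoff.

**Corollary 1 (Sparse parities).** *Let $\Delta\ge2$ satisfy $400\le w\log\Delta\le n/(2\Delta^2)$. Every learner with*

$$m\le\frac{nw\log\Delta}{6400\,\Delta^2}\qquad\text{and}\qquad T\le\Delta^{w/400}$$

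*has advantage at most $3\Delta^{-w/400}$ on some $w$-sparse parity.*

Taking $\Delta=2$ gives $\Omega(nw)$ qubits or $2^{\Omega(w)}$ samples. Taking $\Delta=w^{1/4}$ shows that every sparsity $w=\omega(\log n/\log\log n)$ requires superlinear quantum memory or superpolynomially many samples. This is the same range of sparsities as in Kol et al. (2017).

A classical algorithm attains a tradeoff of the same shape. It uses the idea of restricting to a subset of the coordinates, as in Klivans & Servedio (2006).

**Proposition 4 (Classical upper bound).** *For every integer $1\le\Delta\le n$, noiseless $w$-sparse parities can be identified with probability at least $2/3$ using $O((n/\Delta+w)\,w\log n)$ bits and $O((e\Delta)^w\,w\log n)$ samples.*

**Juntas, decision trees and DNFs.** A parity of at most $\log n$ variables is a $(\log n)$-junta. It also has a decision tree with at most $n$ leaves and a DNF with at most $n$ terms.

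**Corollary 2 (Natural concept classes).** *Consider learning any of these three classes with constant positive advantage under uniform examples. For each fixed $C\ge1$, a learner with $n^C$ samples needs $\Omega_C(n\log n)$ qubits. For each fixed $0<\alpha<1$, a learner with $n^{1-\alpha}$ qubits needs $n^{\Omega(\alpha\log n)}$ samples.*

**Random classes of parities.** Draw $M$ secrets independently and uniformly, where $n^4\le M\le2^n$. With high probability, the uniform prior on this list is $(n,\frac14\log M)$-balanced. Theorem 1 then requires $\Omega(n\log M)$ qubits or $M^{\Omega(1)}$ samples. Storing $O(\log M)$ examples suffices to identify the secret, so this memory bound is optimal up to a constant.

**Noisy labels.** Noise increases the required memory. For example, the next result gives $\Omega(n^3/\log n)$ qubits at $\gamma=1/n$ with polynomially many samples.

**Corollary 3 (Noise).** *Let $0<\gamma\le1/2$, and consider learning with constant positive advantage. For sufficiently large $w\le\sqrt n$, noisy $w$-sparse parities need $\Omega(nw/\gamma)$ qubits or $2^{\Omega(w)}$ samples. For large $n$ and $1\le\log(T+1)\le\sqrt n/20$, learning unrestricted noisy parities from $T$ samples needs $\Omega\big(n^2/(\gamma\log(T+1))\big)$ qubits.*

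## 5 CONCLUSION

We showed that the $\Omega(kr)$ memory bound for small-bias classes of parities holds when all of the memory is quantum. This answers the tightness question of Liu et al. (2023) for these classes. For logarithmic juntas, linear-size decision trees and linear-size DNFs, it raises the quantum bound from polylogarithmic to superlinear.

**Limitations and future work.** The proof uses the fact that linearly independent sums of uniform examples are independent and uniform. It therefore does not cover arbitrary extractor matrices, such as those for learning from sparse equations. For sparse parities, our upper and lower bounds differ by a logarithmic factor and by constants in the exponents of $\Delta$. The noisy bound restricts $p\log(T+1)$ and scales as $1/\gamma$, whereas the cost of storing enough samples scales as $1/\gamma^2$. We do not determine the optimal dependence on noise.

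## A PROOFS

We use one bound on weights throughout. A subspace $V\subseteq\mathbb F_2^T$ of dimension $j$ projects bijectively onto some set of $j$ coordinates, and projection does not increase weight. Hence $\sum_{u\in V}y^{|u|}\le(1+y)^j$ for $0\le y\le1$.

In both regimes of equation 4 we have $s\ge1$ and $\beta\gamma\le1$. We also have $(1+\beta\gamma)^s\le2^p$, using $e^{2/3}<2$ in the noisy regime. For $\dim V\le s$, this gives

$$\sum_{u\in V}\gamma^{|u|}\le\sum_{u\in V}(\beta\gamma)^{|u|}\le2^p,\qquad \|H_t(V)\|\le2^p. \tag{8}$$

### A.1 Proof of Proposition 1

*Start.* Equations 2 and 5 give $\mathrm{Adv}=\operatorname{Tr}(\widehat Q_0(0)\rho_0)\le\operatorname{val}_0(V_0)$.

*Adding an equation.* Taking Fourier coefficients in equation 5 gives

$$\widehat Q_{t-1}(z)=\mathbb E_{a,b}\,\Phi^*_{t,a,b}\big[\widehat Q_t(z)+\gamma(-1)^b\widehat Q_t(z+a)\big].$$

Condition on the first $t-1$ samples. Put $z=a(u)$, multiply by $\gamma^{|u|}(-1)^{b(u)}$, and sum over $u\in V_{t-1}$. Since $|u+e_t|=|u|+1$, we obtain

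$$H_{t-1}(V_{t-1})=\mathbb E_{a_t,b_t}\,\Phi^*_{t,a_t,b_t}[H_t(U_t)].$$

The adjoint of a channel is positive and unital, so $\Phi^*[H]\preceq\lambda_{\max}(H)I$ for Hermitian $H$. Therefore

$$\operatorname{val}_{t-1}(V_{t-1})\le\mathbb E_{a_t,b_t}\operatorname{val}_t(U_t). \tag{9}$$

*Discarding.* Definition 2, the choice of $V_t$, and equation 8 give

$$\operatorname{val}_t(U_t)\le\operatorname{val}_t(V_t)+\eta+2^{p+1}\,\mathbf 1[U_t\text{ is critical at time }t]. \tag{10}$$

*End.* For every $z$,

$$\|\widehat Q_T(z)\|=\big\|\mathbb E_a[\operatorname{bias}(z+a)\,O_a]\big\|\le2^{-r}+2^{-k}\le2^{1-r}.$$

By equation 8, $\operatorname{val}_T(V_T)\le2^{p+1-r}\le2^{-p}$. Taking expectations in equations 9 and 10 and summing over $t$ proves the claim. □

### A.2 Proof of Lemma 1

Let $q=\lceil k/(2r)\rceil$. Since $r\le k$, we have $k\le2qr\le2k$. Draw $x_1,\dots,x_{2q}$ independently from $\mu$. Expanding the trace and averaging over $z$ gives

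$$\mathbb E_z\operatorname{Tr}\big[(\widehat F(z)\widehat F(z)^\dagger)^q\big]=\mathbb E\Big[\mathbf 1[x_1+\dots+x_{2q}=0]\,\operatorname{Tr}\big(F(x_1)F(x_2)^\dagger\cdots F(x_{2q-1})F(x_{2q})^\dagger\big)\Big].$$

The product on the right is a contraction on $E$, so its trace has modulus at most $\dim E$. Moreover,

$$\Pr[x_1+\dots+x_{2q}=0]=\mathbb E_z\operatorname{bias}(z)^{2q}\le2^{-2qr}+2^{-k}\le2^{1-k}.$$

Each singular value above $2^{-r/4}$ contributes at least $2^{-qr/2}\ge2^{-k/2}$ to the trace on the left. Their expected number is therefore at most $2^{1-k/2}\dim E$. □

### A.3 Proof of Proposition 2

We drop the index $t$. Set

$$\theta=2^{-4p},\qquad \delta=2^{-r/4},\qquad \tau=\theta^{s+1}.$$

Since $2\le p\le r/200$, we have $\delta\le\theta^2$ and $\eta/2^{p+1}\ge2\theta$. Let $\Lambda$ be the set of integer multiples of $\tau$ in $[-2^p,2^p]$. Then $|\Lambda|\le2^{p+2+4p(s+1)}\le2^{10ps}$.

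*Construction.* Fix a profile $\nu$. A *label* is a triple $(\lambda',\sigma,c)$, where $\lambda'\in\Lambda$, $\sigma\in\mathbb F_2^s$, and $c\in\{\mathsf L,\mathsf S\}^s$ has at least $s/2$ entries equal to $\mathsf L$.

Given a label and a tuple $(z_1,\dots,z_s)\in(\mathbb F_2^n)^s$, we define subspaces $E_0,\dots,E_s$ of $\mathbb C^d$, starting from $E_0=\mathbb C^d$. For $0\le i<s$, put

$$G_i=\sum_{y\in\mathbb F_2^i}\nu(y)\,(-1)^{y\cdot\sigma}\,\widehat Q(y_1z_1+\dots+y_iz_i),$$

where $y$ is padded with zeros. Let $R_i=(\lambda'I-G_i)^{-1}$ if $\lambda_{\max}(G_i)\le\lambda'-\eta$, and let $R_i=0$ otherwise. In either case $\|R_i\|\le1/\eta$. With $\Pi_i$ the orthogonal projection onto $E_i$, define

$$F_i(x)=\eta\,\Pi_iR_iQ(x).$$

This is a map into $E_i$ of norm at most one.

Let $E^{\mathsf L}_{i+1}$ be the span of the right singular vectors of $\widehat F_i(z_{i+1})$ with singular values above $\delta$. Let $E^{\mathsf S}_{i+1}$ be the span of those with singular values in $(0,\delta]$. Set $E_{i+1}=E_{i+1}^{c_{i+1}}$. For a fixed label, both $E_i$ and $F_i$ depend only on $z_1,\dots,z_i$.

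Define $\mathcal B_\nu$ to be the set of tuples for which $E_s\ne\{0\}$ under at least one label.

*Density.* Fix a label and draw the $z_i$ independently and uniformly. We always have $\dim E_{i+1}\le\operatorname{rank}\widehat F_i(z_{i+1})\le\dim E_i$. When $c_{i+1}=\mathsf L$, Lemma 1 gives

$$\mathbb E[\dim E_{i+1}\mid z_1,\dots,z_i]\le2^{1-k/2}\dim E_i.$$

At least $s/2$ steps have this type, so

$$\Pr[E_s\ne\{0\}]\le\mathbb E\dim E_s\le2^{m+s/2-ks/4}.$$

There are at most $2^{10ps+2s}$ labels. Since $p\ge2$, a union bound shows that $\mathcal B_\nu$ has density at most $2^{m+12ps-ks/4}$.

*Choosing a basis.* Let $U$ be critical. Let $\xi$ be a unit eigenvector of $H(U)$ with eigenvalue $\lambda=\operatorname{val}(U)$. By equation 8, there is $\lambda'\in\Lambda$ with $0\le\lambda'-\lambda\le\tau$.

We choose $u_1,c_1,u_2,c_2,\dots$ in order, and run the construction with $z_i=a(u_i)$ and $\sigma_i=b(u_i)$. This is well defined because $G_i$ uses only the part of the profile determined by $u_1,\dots,u_i$. Write $W_i=\operatorname{span}(u_1,\dots,u_i)$ and $\omega_i=\|\Pi_i\xi\|$, so that $\omega_0=1$.

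We claim that for each $i<s$ we can choose $u_{i+1}\in U\setminus W_i$ and $c_{i+1}$ such that

$$\omega_{i+1}\ge\beta^{|u_{i+1}|}\,\omega_i\cdot\begin{cases}\theta&\text{if }c_{i+1}=\mathsf L,\\ \theta^{-1}&\text{if }c_{i+1}=\mathsf S.\end{cases} \tag{11}$$

Suppose the first $i$ choices have been made, so that $\omega_i\ge\theta^i$. We have $G_i=H(W_i)$, and $W_i$ is a proper subspace of $U$. Criticality gives $\lambda_{\max}(G_i)<\lambda'-\eta$, so $R_i=(\lambda'I-G_i)^{-1}$. The eigenvalue equation can be written as

$$(\lambda'I-G_i)\,\xi=(\lambda'-\lambda)\,\xi+\sum_{u\in U\setminus W_i}\gamma^{|u|}(-1)^{b(u)}\,\widehat Q(a(u))\,\xi.$$

Applying $\eta\,\Pi_iR_i$ and taking norms yields

$$\eta\,\omega_i\le\tau+\sum_{u\in U\setminus W_i}\gamma^{|u|}\,\|\widehat F_i(a(u))\,\xi\|.$$

Since $\tau\le\eta\omega_i/2$, the sum is at least $\eta\omega_i/2$. By equation 8, some $u\in U\setminus W_i$ then satisfies

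$$\|\widehat F_i(a(u))\,\xi\|\ge\beta^{|u|}\,\frac{\eta\,\omega_i}{2^{p+1}}\ge2\theta\beta^{|u|}\omega_i.$$

Take $u_{i+1}=u$, and let $\Pi^{\mathsf L}$ and $\Pi^{\mathsf S}$ project onto $E^{\mathsf L}_{i+1}$ and $E^{\mathsf S}_{i+1}$. The singular value decomposition gives

$$\|\widehat F_i(a(u))\,\xi\|\le\|\Pi^{\mathsf L}\xi\|+\delta\,\|\Pi^{\mathsf S}\xi\|.$$

One of the two terms on the right is at least $\theta\beta^{|u|}\omega_i$. Choose $c_{i+1}$ accordingly. Since $\delta\le\theta^2$, equation 11 follows.

*Conclusion.* The vectors $u_1,\dots,u_s$ form a basis of $U$. Let $n_{\mathsf L}$ and $n_{\mathsf S}$ count the two types of step. Multiplying the inequalities in equation 11 gives

$$1\ge\omega_s\ge\beta^{|u_1|+\dots+|u_s|}\,\theta^{\,n_{\mathsf L}-n_{\mathsf S}}>0.$$

As $\beta\ge1$ and $\theta<1$, this forces $n_{\mathsf L}\ge n_{\mathsf S}$, so $(\lambda',\sigma,c)$ is a label. Since $\omega_s>0$, we have $E_s\ne\{0\}$, and the tuple $(a(u_1),\dots,a(u_s))$ lies in $\mathcal B_\nu$ for the profile $\nu$ of this basis. The same inequality gives $\beta^{|u_1|+\dots+|u_s|}\le\theta^{-s}=2^{4ps}$. □

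### A.4 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* A *rule* is a map from streams to linearly independent tuples $(u_1,\dots,u_s)$ with two properties. Its profile does not depend on the stream. Under the reference stream, $(a(u_1),\dots,a(u_s))$ is uniform on $(\mathbb F_2^n)^s$.

We give a family of at most $2^{ks/25}$ rules such that, whenever $U_t$ is critical, one of them outputs the basis from Proposition 2.

*Noiseless regime.* Choose times $t_1<\dots<t_s$, indices $j_1,\dots,j_s\in\{1,\dots,2^s\}$, and an invertible matrix $A\in\mathbb F_2^{s\times s}$. Let $g_i$ be the $j_i$-th element of $V_{t_i-1}$ in lexicographic order, or zero if there is no such element. Set $v_i=e_{t_i}+g_i$, and output $u_i=\sum_lA_{il}v_l$.

The $v_i$ are linearly independent because their last nonzero coordinates differ. We have $a(v_i)=a_{t_i}+a(g_i)$. Both $a(g_i)$ and $a(v_1),\dots,a(v_{i-1})$ are determined by the samples before time $t_i$. The $a(v_i)$ are therefore independent and uniform, and so are the $a(u_i)$. The profile is identically one, so this is a rule. Since $s=p$, the number of these rules is at most $T^s\,2^{2s^2}\le2^{3ps}\le2^{ks/25}$.

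These rules produce every ordered basis of an $s$-dimensional $U_t$. Indeed, $U_j\cap\mathbb F_2^{j-1}=V_{j-1}\subseteq U_{j-1}$ for $j\ge2$, so induction gives $U_t\cap\mathbb F_2^j\subseteq U_j$ for $1\le j\le t$. Gaussian elimination gives a basis $v_1,\dots,v_s$ of $U_t$ with last nonzero coordinates $t_1<\dots<t_s$. Then $v_i\in U_{t_i}$, so $v_i\in e_{t_i}+V_{t_i-1}$. Every other ordered basis is obtained from this one by some matrix $A$.

*Noisy regime.* If $s>T$, no subspace is critical, so assume $s\le T$. The basis from Proposition 2 has total weight at most $4ps$. Take one constant map for each linearly independent $s$-tuple in $\mathbb F_2^T$ of total weight at most $4ps$. Fixed linearly independent sums of uniform vectors are independent and uniform, so each such map is a rule. Their number is at most

$$(sT+1)^{4ps}\le2^{8ps\log(T+1)}\le2^{ks/25}.$$

*Union bound.* In both regimes, Proposition 2 and $m\le ks/8$ give

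$$\Pr[U_t\text{ is critical at time }t]\le2^{ks/25+m+12ps-ks/4}\le2^{12ps-17ks/200}\le2^{-5ps}\le2^{-5p},$$

where we used $k\ge200p$. □

*Proof of Theorem 1.* In the first case $s=p$, and in the second $s\ge p/(6\gamma)$. Thus $m\le ks/8$ in both. Propositions 1 and 3, with $T\le2^p$, give

$$\mathrm{Adv}\le2^{-p}+2^{-p}+2^{1-3p}\le3\cdot2^{-p}.\qquad\square$$

### A.5 Proofs for Section 4

*Proof of Corollary 1.* Let $x$ be the sum of $w$ independent uniformly random standard basis vectors of $\mathbb F_2^n$. Then $x$ is $w$-sparse, and $\operatorname{bias}(z)=(1-2|z|/n)^w$. Hoeffding's inequality gives

$$\Pr_z\big[|\operatorname{bias}(z)|>\Delta^{-w}\big]\le2e^{-n/(2\Delta^2)}\le2^{-n/(2\Delta^2)},$$

where the last step uses $n/(2\Delta^2)\ge400$. The prior is therefore $(k,r)$-balanced with $k=n/(2\Delta^2)$ and $r=w\log\Delta\le k$. Apply the first case of Theorem 1 with $p=\lfloor r/200\rfloor\ge r/400$. Some secret has advantage at most the average. □

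The choice $\Delta=w^{1/4}$ is admissible for all sufficiently large $w\le\sqrt n$. It gives $\Omega(n\sqrt w\log w)$ qubits or $w^{\Omega(w)}$ samples. Classes of larger sparsity contain these classes.

*Proof of Proposition 4.* Partition the coordinates into $\Delta w$ blocks, possibly empty, of size at most $n/(\Delta w)+1$. Go through the $\binom{\Delta w}{w}\le(e\Delta)^w$ choices of $w$ blocks. For each choice, store $N$ fresh samples restricted to those blocks, using $O((n/\Delta+w)N)$ bits. If some $w$-sparse vector supported there fits all $N$ samples, output it. Otherwise erase the samples and continue.

Some choice contains the support of the secret. A fixed wrong candidate fits with probability $2^{-N}$, so the error probability is at most $(e\Delta)^w(n+1)^w2^{-N}$. This is below $1/3$ for a suitable $N=O(w\log n)$. □

*Proof of Corollary 2.* Apply Corollary 1 with $w=\lfloor\log n\rfloor$ and $n$ large. For the first claim take $\Delta=2^{800C}$, so that $\Delta^{w/400}\ge n^C$ and the memory threshold is $\Omega_C(n\log n)$. For the second take $\Delta=n^{\alpha/2}$. The memory threshold then exceeds $n^{1-\alpha}$, and the sample threshold is $n^{\alpha w/800}$. □

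*Random classes.* For a fixed $z\ne0$, the bias is an average of $M$ independent uniform signs. Its modulus exceeds $M^{-1/4}$ with probability at most $2e^{-\sqrt M/2}\le2e^{-n^2/2}$. A union bound over $z$ shows that, with high probability, only $z=0$ exceeds this threshold. The prior is then $(n,\frac14\log M)$-balanced. For the upper bound, $\lceil\log M\rceil+2$ samples eliminate all wrong secrets with probability at least $3/4$. □

*Proof of Corollary 3.* For sparse parities, use the prior from Corollary 1 with $\Delta=2$, so that $k=n/8$ and $r=w$. Take $p=\lfloor w/200\rfloor$. For $T\le2^p$, we have $p\log(T+1)\le2p^2\le k/200$. The second case of Theorem 1 applies for $m\le np/(384\gamma)$.

For unrestricted parities, the uniform prior has $k=r=n$. Take $p=\lfloor n/(200\log(T+1))\rfloor$. For $n\ge400$, we have $p\ge2$ and $p\ge\sqrt n/20\ge\log T$. The second case applies for $m\le np/(48\gamma)$. □

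## B RELATED WORK

**Subspace arguments.** Raz (2016) reduces classical parity learners to branching programs labelled by affine subspaces, and Kol et al. (2017) develop this approach for restricted classes of secrets. The retention process is modelled on those programs. The count by arrival times in Appendix A.4 is a variant of Raz's bound on the probability of reaching a fixed subspace. Our process does not reproduce the learner's state. It only preserves an upper bound on the final advantage.

**General classical bounds.** Potential arguments cover learning problems without linear structure (Raz, 2017; Garg et al., 2018; Beame et al., 2018) and with noise (Garg et al., 2021). The optimal classical bound for noisy parity is the subject of arXiv:2612.49123. Liu et al. (2023) explain why the truncation of posteriors in potential arguments is hard to carry out on a large quantum register. Our proof does not truncate the state.

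**Matrix methods.** König & Terhal (2008) show that one-bit extractors remain secure against quantum storage. Matrix-valued Fourier analysis underlies quantum lower bounds for encoding and streaming (Ben-Aroya et al., 2008; Kallaugher & Parekh, 2022). Lemma 1 uses the standard trace-moment method. Expressing an eigenvector through the resolvent of a simpler operator is the device behind the Birman–Schwinger principle (Reed & Simon, 1978). Appendix A.3 iterates that identity along a chain of subspaces of equations.
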